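\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink,capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand*\calA{\mathcal{A}}
\newcommand*\calL{\mathcal{L}}
\newcommand*\calE{\mathcal{E}}
\newcommand*\bbE{\mathbb{E}}
\newcommand*\bbN{\mathbb{N}}
\newcommand*\ind{\mathbf{1}}

\title{\bfseries The Price of Timeliness in Language Generation:\\ Deterministic Speculation and the Golden-Ratio Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study language generation when the $j$th string of the target earns credit only if it is generated by round $D(j)$. Ganju, McVoy, Dughmi and Teng gave a randomized generator with timely density $1/2$ in the limit, for convex superlinear $D$ and any vanishing hallucination rate $\omega(D^{-1}(t)/t)$. We obtain density $1/2$ deterministically and $1-1/e$ with randomness, without convexity. Our guarantee holds on every finite prefix, with an explicit error that depends on the instance only through the index $s$ of the target. For $D(j)=\lceil j^{1+\alpha}\rceil$, density can be guaranteed from rank $s^{1/\alpha+o(1)}$ onward and no sooner, which proves a precise form of their golden-ratio conjecture. For convex $D$, a second generator attains the same limiting densities with only $f(s)D^{-1}(t)+O(1)$ hallucinations, for any prescribed $f\to\infty$. No bounded $f$ is possible, and linear deadlines force density zero even when hallucination is unrestricted.
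\end{abstract}

\section{Introduction}

A useful language model should produce valid text, cover a good share of what could be said, and reach the most plausible outputs early. The model of \emph{language generation in the limit}, due to Kleinberg and Mullainathan~\cite{KM}, lets us ask whether these goals are compatible in principle. An adversary enumerates an unknown member of a countable list of languages, and a generator answers each example with a new string. Eventual validity is always achievable~\cite{KM}. Kleinberg and Wei~\cite{KW,KW2} showed that it is compatible with covering half of the target, in the sense of lower density under a preference order. Cai, Li, Shen, Wang and Zhang~\cite{CLSWZ} raised this fraction to $1-1/e$ for randomized generators facing an enumeration fixed in advance.

Ganju, McVoy, Dughmi and Teng~\cite{GMDT} formalized the third goal by giving the $j$th string of the target a deadline $D(j)$. They proved that a generator with $o(D^{-1}(t))$ hallucinations in $t$ rounds has timely density zero in the worst case. Their main theorem gives a randomized generator with timely density $1/2$ under a budget of $\omega(D^{-1}(t))$ hallucinations. It runs a dense generator as a black box and, in rare random rounds, speculates on a candidate language.

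That theorem does not say when density begins. If the target is the $s$th language, how long must a prefix be before it is well covered? The authors of~\cite{GMDT} raise this question and conjecture that the tradeoff between the two kinds of delay is governed by the golden ratio. Their theorem also leaves open whether randomness is needed, and what happens at budgets of order exactly $D^{-1}(t)$.

We answer these three questions. Our starting point is that speculation has a second cost besides hallucination: it hands the adversary an unanswered move. There are far more than $n$ speculative rounds before round $D(n)$, so counting them does not bound the damage to the first $n$ strings. We instead keep a potential that measures what an unanswered move could cost, over all prefixes of all languages at once, and speculate when this cost is low. Further related work and the sources of our techniques are discussed in Appendix~\ref{app:related}.

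\subsection{Technical Preliminaries}

\textbf{The Game.}
We use the model of~\cite{GMDT}. The universe $U=(u_1,u_2,\ldots)$ is ordered by preference, and $\calL=(L^1,L^2,\ldots)$ is a known collection of infinite subsets of $U$. We write $L_n$ for the first $n$ strings of a language $L$. The adversary fixes a target $K=L^s=(k_1,k_2,\ldots)$ and an enumeration $E=(e_1,e_2,\ldots)\in\calE(K)$, in which repetitions are allowed. In round $t$ it reveals $e_t$. The generator $\calA$ then outputs a string $o_t$ that is \emph{unused}, meaning neither revealed nor output so far. A language is \emph{consistent} in round $t$ if it contains $e_1,\ldots,e_t$. Expectations are over the randomness of the generator, with $E$ fixed. Generators are not required to be computable.

\textbf{Deadlines and Density.}
A \emph{deadline function} $D:\bbN\to\bbN$ is nondecreasing and unbounded. Put
\[
D^{-1}(t)=\min\{j:D(j)\ge t\},\qquad N(t)=|\{j:D(j)\le t\}|=D^{-1}(t+1)-1 .
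\]
The \emph{timely density} at rank $n$ is
\[
\mu_n=\mu_n(\calA(E),K,D)=\frac1n\,\bigl|\{j\le n: k_j\in\{o_1,\ldots,o_{D(j)}\}\}\bigr| .
\]

\textbf{Hallucination.}
Let $h(t)=|\{o_1,\ldots,o_t\}\setminus K|$. A \emph{profile} $(D,H)$ consists of a deadline function and a nonincreasing $H:\bbN\to(0,1]$. A generator \emph{obeys} $H$ if, for each $K$ and $E$, we have $\bbE h(t)\le tH(t)$ for all large $t$.\footnote{The starting round may depend on $K$ and $E$, as it does in the proof in~\cite{GMDT}. This is unavoidable when $H\to0$: if two languages share exactly one string, the adversary can repeat that string for arbitrarily long.} Every generator obeys $H\equiv1$.

\textbf{Onset.}
To measure timeliness with respect to the order on languages, define the \emph{onset} $n_\delta(s)$ of a generator as the least $n_0$ such that
\[
\bbE\mu_n\ge\delta\qquad\text{for all } n\ge n_0,\ K\in\{L^1,\ldots,L^s\},\ E\in\calE(K),
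\]
or $\infty$ if there is none. We will compare it with the following function of the profile:
\[
\nu(x)=\min\{n\in\bbN: tH(t)\ge xN(t)\text{ for all } t\ge D(n)\}.
\]
This is the rank from which the budget can pay for the expired prefixes of $x$ languages.

\subsection{Overview of Results}

We begin with two lower bounds. \Cref{thm:threshold} shows that positive timely density requires $tH(t)/N(t)\to\infty$, so the sufficient growth condition of~\cite{GMDT} is also necessary. \Cref{thm:onset-lower} shows that the onset can be forced to be at least $\nu(\delta s/4)$.

Our main result, \cref{thm:main}, gives a deterministic generator with $\rho=1/2$ and a randomized one with $\rho=1-1/e$. Both obey $H$ and satisfy
\[
\bbE\mu_n\ \ge\ \rho-\frac{\nu(128s)}{n}-H(n)-O\Bigl(\sqrt{\log^3(2sn)/n}\Bigr)
\]
for every collection, target $L^s$, enumeration and rank $n$. This determines the optimal onset up to constant factors inside and outside $\nu$ and an additive $O(\log^3 (2s))$. The golden-ratio law (\cref{thm:golden}) follows. If only limiting density is wanted, \cref{thm:barrier} lowers the number of hallucinations from $\omega(D^{-1}(t))$ to $O(D^{-1}(t))$ on each target.

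The constants $1/2$ and $1-1/e$ are the known optima without deadlines~\cite{KW,KW2,CLSWZ}, and hallucination cannot improve them (Appendix~\ref{app:constants}). One would expect the limiting value $1-1/e$ also from combining~\cite{CLSWZ} with the reduction of~\cite{GMDT}. That reduction is randomized and asymptotic, however, and spends $\omega(D^{-1}(t))$ hallucinations. Our contributions are the deterministic generator, the finite-prefix bound, the smaller budget, and the lower bounds.

\section{Fundamental Limits on Hallucination and Onset}

In this section we show that the budget must cover many languages at once. The bounds concern expected density, so by Fatou's lemma they also rule out almost-sure guarantees.

\begin{theorem}[Impossibility at the Threshold]\label{thm:threshold}
There is a collection $\calL$ such that, for every profile with $\liminf_t tH(t)/N(t)<\infty$, every generator obeying $H$ satisfies
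\[
\inf_{K\in\calL}\ \inf_{E\in\calE(K)}\ \liminf_{n\to\infty}\bbE\mu_n=0 .
\]
If $\liminf_j D(j)/j<\infty$, this holds for every generator.
\end{theorem}

The corresponding results of~\cite{GMDT} assume $tH(t)=o(D^{-1}(t))$ and, for linear deadlines, a vanishing hallucination rate. Above the threshold, the budget still limits how early density can begin.

\begin{theorem}[Lower Bound on Onset]\label{thm:onset-lower}
For every deadline function $D$ there is a collection with the following property. If $(D,H)$ is a profile with $tH(t)/N(t)\to\infty$ and $\delta>0$, then every generator obeying $H$ has $n_\delta(s)\ge\nu(\delta s/4)$ for all large $s$.
\end{theorem}

\Cref{thm:onset-lower} is proved in Appendix~\ref{app:onset} by averaging over languages that share a sparse core. \Cref{thm:threshold} rests on the next lemma.

\begin{lemma}[Stacked Barrier]\label{lem:stack}
There is a collection with the following property. For every deadline function, every generator with $\inf_K\inf_E\liminf_n\bbE\mu_n>0$, and every $c>0$, some target and enumeration give $\bbE h(t)\ge cN(t)$ for all large $t$.
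\end{lemma}

\begin{proof}[Proof of \cref{thm:threshold}]
Apply \cref{lem:stack} with $c>\liminf_t tH(t)/N(t)$. For the last claim, take $H\equiv1$ and use $N(D(j))\ge j$.
\end{proof}

\subsection{Discussion of Lemma~\ref{lem:stack}: The Costs of Speculation Add Up}

The barrier of~\cite{GMDT} makes the generator speculate on one language much larger than the target. We make it speculate on many, by iterating the locking argument of Blum and Blum~\cite{BB}. The complete proof is in Appendix~\ref{app:stack}.

\begin{proof}[Proof Sketch]
A generator that is timely on every enumeration of $L$ can be led to a finite history after which it serves $L$ on every continuation inside $L$. Lock it first on $\bbN$, then on the squares together with the strings already shown, then on the fourth powers together with the strings already shown, and so on. The earlier locks stay in force. Long prefixes of these languages are nearly disjoint, so each lock adds $\Omega(N(t))$ hallucinations on the final target.
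\end{proof}

\section{Timely Dense Generation with Near-Optimal Onset}

We now construct generators for every vanishing rate that \cref{thm:threshold} permits.

\begin{definition}[Feasible Profile]
A profile is \emph{feasible} if $H(t)\to0$ and $tH(t)/N(t)\to\infty$.
\end{definition}

Since $D^{-1}(t)-1\le N(t)<D^{-1}(t+1)$ and $(t+1)H(t+1)\le2tH(t)$, the second condition is equivalent to $H(t)=\omega(D^{-1}(t)/t)$. It forces $D$ to be superlinear. This is therefore the notion of~\cite{GMDT} without convexity.

\begin{theorem}[Timely Density on Every Prefix]\label{thm:main}
Fix a feasible profile and a collection. There is a deterministic generator with $\rho=1/2$, and a randomized generator with $\rho=1-1/e$, such that the following hold for every target $K=L^s$ and every $E\in\calE(K)$.
\begin{enumerate}
\item[(a)] There is $t_0$ such that, on every run, $h(t)\le tH(t)$ for all $t\ge t_0$.
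\item[(b)] For every $n\ge1$, with $m=\lceil\log_2(2s^2n)\rceil$,
\[
\bbE\mu_n\ \ge\ \rho-\frac{\nu(128s)}n-H(n)-8\sqrt{\frac{m^3}{n}} .
\]
\item[(c)] Almost surely, $\liminf_n\mu_n\ge\rho$.
\end{enumerate}
In particular, $n_\delta(s)=O(\nu(128s)+\log^3(2s))$ for every $\delta<\rho$, with a constant depending only on $\rho-\delta$ and $H$.
\end{theorem}

If we give up the bound on onset, a single generator can obey all feasible rates for $D$ simultaneously.

\begin{theorem}[Generation at the Barrier]\label{thm:barrier}
Fix a collection, a discretely convex superlinear deadline function $D$, and $f:\bbN\to[0,\infty)$ with $f(s)\to\infty$. There is a deterministic generator with $\rho=1/2$, and a randomized one with $\rho=1-1/e$, such that for every target $L^s$ and every enumeration, $\liminf_n\mu_n\ge\rho$ almost surely and
\[
h(t)\le f(s)\,D^{-1}(t)+O(1).
\]
The additive constant may depend on the instance, but not on $t$ or on the random choices.
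\end{theorem}

By \cref{lem:stack}, no bounded $f$ can be used here. Both theorems come from an auxiliary problem that has no deadlines.

\begin{definition}[Allowances and Proposers]
An \emph{allowance} is a concave nondecreasing function $\Lambda$ on $[0,\infty)$ with $\Lambda(0)=0$, $\Lambda(1)\le1/16$ and $\Lambda(t)=o(t)$. A \emph{proposer} reads $E$ and does one of three things in each round: it declares the round \emph{free}, it \emph{proposes} a string that has been neither revealed nor proposed, or it idles. Let $F(t)$ count the free rounds up to $t$. Let $X_n$ count the strings of $K_n$ that are eventually proposed or are never revealed.
\end{definition}

Free rounds are available for speculation. A \emph{request rule} names at most one string in each free round. The proposer sees neither the requests nor the actual outputs.

\begin{lemma}[Reduction to Proposals]\label{lem:reduction}
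Given a proposer and a request rule, there is a generator that outputs the proposed or requested string whenever that string is unused, and that has the following properties on every sequence from $K$ with infinitely many distinct entries.
\begin{enumerate}
\item[(a)] After some round determined by $\calL$, $K$ and $E$, all its other outputs lie in $K$.
\item[(b)] If each $k_j$ with $j\ge j_0$ is used by the end of round $D(j)$, then $n\mu_n\ge X_n-j_0$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Dense Proposals with Free Rounds]\label{lem:proposer}
For every collection and allowance there is a deterministic proposer with $\rho=1/2$, and a randomized one with $\rho=1-1/e$, such that on every sequence of strings from $K=L^s$:
\begin{enumerate}
\item[(i)] the free rounds do not depend on the random choices, and $\Lambda(t)-3\le F(t)\le2\Lambda(t)$ for all $t$;
\item[(ii)] fewer than $2^s$ proposals lie outside $K$;
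\item[(iii)] $\bbE X_n\ge\rho n-4\Lambda(n)-8\sqrt{nm^3}$ for all $n$, where $m=\lceil\log_2(2s^2n)\rceil$;
\item[(iv)] $\liminf_n X_n/n\ge\rho$ almost surely.
\end{enumerate}
\end{lemma}

We derive \cref{thm:main} here and \cref{thm:barrier} in Appendix~\ref{app:barrier}.

\begin{proof}[Proof of \cref{thm:main}]
Call $(i,j)$ a \emph{job} if $j\ge\nu(128i)$, and let $Q(t)$ count the jobs with $D(j)\le t$. Such a job has $j\le N(t)$ and, by the definition of $\nu$, satisfies $128iN(t)\le tH(t)$. Hence
\[
Q(t)\le tH(t)/128 .
\]
List the jobs in nondecreasing order of $j$. In the $r$th free round, take the $r$th job $(i,j)$ and request the $j$th string of $L^i$.

Let $\widehat Q$ be the least concave function on $[0,\infty)$ that is at least $Q$ on the integers, where $Q(0)=0$. It is nonnegative and concave, hence nondecreasing. The bound $Q(u)\le u/128$ gives $\widehat Q(0)=0$. Fix an integer $t\ge1$. For all integers $u\ge0$ we have $Q(u)\le(t+u)H(t)/128$, by monotonicity of $Q$ when $u\le t$ and of $H$ when $u\ge t$. Thus $\widehat Q(t)\le tH(t)/64$. So $\Lambda=4\widehat Q$ is an allowance with $\Lambda(t)\le tH(t)/16$. Apply \cref{lem:proposer,lem:reduction}.

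Every hallucination is a request, a proposal outside $K$, or one of boundedly many other outputs. So $h(t)\le tH(t)/8+O(1)$, and (a) follows because $tH(t)\to\infty$. Whenever $Q(t)\ge1$ we have $F(t)\ge4Q(t)-3\ge Q(t)$, so each job $(i,j)$ is served by round $D(j)$. Therefore $n\mu_n\ge X_n-\nu(128s)$. Parts (b) and (c) now follow from (iii) and (iv).
\end{proof}

\subsection{Discussion of Lemma~\ref{lem:reduction}: From Proposals to Timely Outputs}

If every string is used by its deadline, no output is late, and it only matters which player reaches each string first. In the remaining rounds we use the intersection rule of Charikar and Pabbaraju~\cite{CP}.

\begin{proof}[Proof of \cref{lem:reduction}]
Suppose round $t$ supplies no unused proposal or request. Take the largest $r\in\{0,\ldots,t\}$ for which the consistent languages among $L^1,\ldots,L^r$ have infinite intersection, where an empty family has intersection $U$. Output the first unused string of that intersection.

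Let $c$ bound the sizes of those intersections of subfamilies of $L^1,\ldots,L^s$ that are finite. Once $t\ge s$ and more than $c$ distinct strings have been revealed, the intersection for $r=s$ is infinite. The chosen $r$ is then at least $s$, and the output lies in $K$. This proves (a).

For (b), let $k_j$ be counted by $X_n$, with $j\ge j_0$. If it is proposed by round $D(j)$, it is output at that time or was output earlier. Otherwise it is still unrevealed at the end of round $D(j)$. It is used by then, so it has been output.
\end{proof}

\subsection{Discussion of Lemma~\ref{lem:proposer}: A Potential That Decides When to Speculate}

The proposer combines an Erd\H{o}s--Selfridge potential~\cite{ES,AKSS} with the perturbed greedy rule of online matching~\cite{KVV,AGKM}.

\textbf{Zones.}
Give each $x\in\bigcup_iL^i$ the key $\min\{i^2j: x\text{ is the $j$th string of }L^i\}$, and list these strings by nondecreasing key. At most $\sum_i z/i^2<2z$ strings have key at most $z$. For $\ell\ge1$, \emph{level} $\ell$ consists of the strings in positions $2^{\ell-1},\ldots,2^\ell-1$. Split it as evenly as possible into $\ell$ \emph{zones}, each of size at most $2^\ell/\ell$. Then
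\begin{equation}\label{eq:levels}
L^i_n\text{ lies in the first } m(i,n):=\lceil\log_2(2i^2n)\rceil\text{ levels.}
\end{equation}
A string of level $\ell$ is \emph{admissible} in a round if it is unrevealed and belongs to every consistent $L^i$ with $i\le\ell$. Round $t$ \emph{visits} zone $Z$ if $e_t\in Z$ is revealed for the first time. In that case $e_t$ is \emph{covered} if $Z$ was visited before and $e_t$ was admissible at the preceding visit.

\textbf{Boards and Prices.}
Each triple $(Z,i,n)$ indexes a \emph{board} $A=Z\cap L^i_n$. Different triples count as different boards. If $Z$ has level $\ell$, set
\[
w_A=\frac{1}{\ell2^\ell\, i(i+1)\,n(n+1)},\qquad
\eta_A=\min\Bigl\{\frac12,\sqrt{m(i,n)^3/n}\Bigr\}.
\]
Note that $\sum_Aw_A=1$. Each board has a potential $\Phi_A$, initially $w_A$. The current \emph{price} of a string is $W(x)=\sum_{A\ni x}\eta_A\Phi_A$.

\textbf{Perturbations.}
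Each string receives an independent copy $\xi_x$ of a random variable $\xi$. For the deterministic proposer, $\xi=1/2$. For the randomized one, $\xi$ has density $1/(1-z)$ on $[0,1-1/e]$. In both cases
\begin{equation}\label{eq:xi}
0\le\xi\le\tfrac34,\qquad \bbE[1-\xi]=\rho,\qquad \bbE[(1-\xi)\ind\{\xi\le z\}]\le z\quad\text{for all } z\ge0 .
\end{equation}
Let $P(x)$ indicate that $x$ has been proposed so far, and put $d(x)=\bbE[(1-\xi_x)(1-P(x))]$.

\textbf{The Clock.}
Put $\lambda_t=\Lambda(t)-\Lambda(t-1)$, which is nonincreasing and at most $1/16$. The quantity $V_t=2^{\Lambda(t)-F(t)}$ grows when free rounds are overdue.

\begin{algorithm}[ht]
\caption{Round $t$ of the proposer}\label{alg:proposer}
\begin{algorithmic}[1]
\State $y\gets\bot$
\If{round $t$ visits a zone $Z$}
  \If{$e_t$ is covered}
    \State multiply $\Phi_A$ by $1+\eta_Ad(e_t)$ for every board $A\ni e_t$\label{line:up}
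  \EndIf
  \State $y\gets$ the admissible unproposed $x\in Z$ maximizing $W(x)\xi_x$, if there is one\label{line:select}
\EndIf
\State $R\gets\bbE[W(y)]$
\If{$F(t-1)+1\le2\Lambda(t)$ and $R\le V_{t-1}/4$}
  \State declare the round free
\Else
  \State propose $y$, or idle if $y=\bot$
  \State multiply every $\Phi_A$ by $1-\eta_Ag_t(A)$, where $g_t(A)=\bbE[(\xi_y+4\lambda_t)\ind\{y\in A\}]$\label{line:down}
\EndIf
\end{algorithmic}
\end{algorithm}

In \cref{alg:proposer}, ties are broken by the order on $U$, and terms involving $y=\bot$ are zero. Every expectation averages over all the perturbations, with $e_1,\ldots,e_t$ fixed and without conditioning on earlier proposals. By induction on $t$, \emph{the potentials, prices, admissible sets and free rounds depend only on $e_1,\ldots,e_t$}. Only the selected strings are random. The complete analysis is in Appendix~\ref{app:proposer}.

\begin{proof}[Proof Sketch]
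A proposal in $Z$ lowers the total potential by enough to pay for the next visit to $Z$, with a surplus of $4\lambda_tR$. Skipping the proposal costs at most $R$. When $R$ is large, the surplus pays for the growth of the clock. When $R$ is small, halving the clock pays for a free round. The board potentials and the clock therefore stay bounded. A bounded clock gives enough free rounds, and a bounded $\Phi_A$ gives a share of nearly $\rho$ of the board $A$. By \eqref{eq:levels}, $K_n$ is a union of only polylogarithmically many boards. Different zones use independent perturbations, which gives the almost-sure statement.
\end{proof}

\section{The Golden-Ratio Law}

Conjecture~1 of~\cite{GMDT} balances the deadline exponent $1+\alpha$ against a delay of about $s^{1/\alpha}$ for the $s$th language. It is stated informally. In their construction, $s^{1/\alpha}$ is roughly the epoch in which $L^s$ becomes a candidate, and epochs are indexed by ranks. We therefore formalize the delay as the onset.

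\begin{theorem}[Golden-Ratio Law]\label{thm:golden}
Let $D(j)=\lceil j^{1+\alpha}\rceil$ with $\alpha>0$, and let $0<\delta<1-1/e$.
\begin{enumerate}
\item[(a)] On some collection, every generator has $n_\delta(s)=\Omega(s^{1/\alpha})$, however often it hallucinates.
\item[(b)] On every collection, some generator with vanishing hallucination rate has $n_\delta(s)=O((s\log s)^{1/\alpha})$. It can be taken deterministic if $\delta<1/2$.
\end{enumerate}
Hence the optimal onset exponent is $1/\alpha$. The larger of the deadline and onset exponents has minimum value $(1+\sqrt5)/2$, attained at $\alpha=(\sqrt5-1)/2$.
\end{theorem}

\begin{proof}
Here $N(t)=\lfloor t^{1/(1+\alpha)}\rfloor$. For $H\equiv1$, the rank $n=\nu(x)$ satisfies $2n^{1+\alpha}\ge D(n)\ge xn$. So $\nu(x)\ge(x/2)^{1/\alpha}$, and \cref{thm:onset-lower} gives (a). For $H(t)=1/\log_2(t+1)$, we have $tH(t)/N(t)=\Omega(n^\alpha/\log n)$ uniformly over $t\ge D(n)$. So $\nu(x)=O((x\log x)^{1/\alpha})$, and \cref{thm:main} gives (b). Finally, $\max\{1+\alpha,1/\alpha\}$ is least when $\alpha^2+\alpha=1$.
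\end{proof}

The unit matters. If the delay is measured by the round $D(n_\delta(s))$ at which the onset prefix expires, its optimal exponent is $1+1/\alpha$, and the balanced value is $2$.

For polynomial hallucination rates there is no logarithmic gap. If $H(t)=t^{-\gamma}$ with $\gamma>0$ and $\kappa=\alpha-\gamma(1+\alpha)>0$, then $\nu(x)=\Theta(x^{1/\kappa})$. By \cref{thm:onset-lower,thm:main}, the optimal worst-case onset is then $\Theta(s^{1/\kappa})$.

\section{Discussion and Open Problems}

The ratio $tH(t)/N(t)$ counts the languages that a generator can afford to serve at round $t$. Positive timely density on every collection is possible exactly when this ratio diverges, and its rate of divergence governs the onset.

The proof of \cref{thm:main} needs only that $E$ lies in $K$ and has infinitely many distinct entries. The theorem therefore holds unchanged under partial enumeration. When the revealed set has lower density $a$ in $K$, this replaces the timely density $a/2$ of~\cite{GMDT} by $1/2$, or by $1-1/e$ with randomness, even if $a=0$.

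Two questions remain. First, for very fast deadlines the term $\log^3(2s)$ dominates our onset bound, and we do not know the right power of the logarithm. Second, our generators use exact expectations and set-theoretic tests on whole languages. We do not know whether the same onset can be achieved with little computation per round.

\begin{thebibliography}{99}
\bibitem{AGKM} G.~Aggarwal, G.~Goel, C.~Karande, and A.~Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In \emph{SODA}, 2011.
\bibitem{AKSS} N.~Alon, M.~Krivelevich, J.~Spencer, and T.~Szab\'o. Discrepancy games. \emph{Electron. J. Combin.}, 12:R51, 2005.
\bibitem{BB} L.~Blum and M.~Blum. Toward a mathematical theory of inductive inference. \emph{Information and Control}, 28:125--155, 1975.
\bibitem{CLSWZ} Z.~Cai, S.~Li, Y.~Shen, K.~Wang, and P.~Zhang. Dense language generation made simple: Deterministic, randomized, and multi-order algorithms. arXiv:2608.01320, 2026.
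\bibitem{CP} M.~Charikar and C.~Pabbaraju. Exploring facets of language generation in the limit. In \emph{COLT}, 2025.
\bibitem{DJK} N.~Devanur, K.~Jain, and R.~Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In \emph{SODA}, 2013.
\bibitem{ES} P.~Erd\H{o}s and J.~Selfridge. On a combinatorial game. \emph{J. Combin. Theory Ser. A}, 14:298--301, 1973.
\bibitem{GMDT} A.~Ganju, T.~McVoy, S.~Dughmi, and S.-H.~Teng. A theory of time-sensitive language generation: Sparse hallucination beats mode collapse. arXiv:2605.11302, 2026.
\bibitem{KVV} R.~Karp, U.~Vazirani, and V.~Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{STOC}, 1990.
\bibitem{KM} J.~Kleinberg and S.~Mullainathan. Language generation in the limit. In \emph{NeurIPS}, 2024.
\bibitem{KPR} J.~Kleinberg, C.~Peale, and O.~Reingold. Mistake-bounded language generation. arXiv:2605.10809, 2026.
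\bibitem{KW} J.~Kleinberg and F.~Wei. Density measures for language generation. In \emph{FOCS}, 2025.
\bibitem{KW2} J.~Kleinberg and F.~Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. In \emph{STOC}, 2026.
\bibitem{PWZ} D.~Panigrahi, F.~Wei, and I.~Zhang. Hallucination rates in language generation. arXiv:2607.23361, 2026.
\bibitem{SBC} I.~Strauss, A.~Butoi, and R.~Cotterell. Generating in the limit with infinitely many hallucinations. arXiv:2606.28354, 2026.
\end{thebibliography}

\appendix

\section{Additional Discussion of Related Work}\label{app:related}

The closest work is~\cite{GMDT}, from which we take the model and the idea of meeting deadlines by sparse speculation on a growing list of languages. Cai et al.~\cite{CLSWZ} brought the Ranking algorithm~\cite{KVV} to language generation. They reserve blocks of strings and answer the adversary inside the block where it has just played. Our zones follow this idea. They are fixed in advance, and the potential controls the prefixes that cut through them.

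Several papers study errors without string deadlines. Strauss, Butoi and Cotterell~\cite{SBC} interleave a safe generator with a fixed sparse set of exploration rounds. They obtain density $\max\{1-b,a/3\}$ when the revealed set has lower density at least $a$ and upper density at most $b$. Panigrahi, Wei and Zhang~\cite{PWZ} study how the permitted hallucination rate affects which collections can be generated, and with what density. Kleinberg, Peale and Reingold~\cite{KPR} prove mistake bounds logarithmic in the index of the target.

The board potential is that of Erd\H{o}s and Selfridge~\cite{ES}, in the form used for discrepancy games~\cite{AKSS}. The perturbation is that of Aggarwal, Goel, Karande and Mehta~\cite{AGKM}. \Cref{lem:ranking} below is the argument of Devanur, Jain and Kleinberg~\cite{DJK}, applied to prices that change over time. The eligibility test in Appendix~\ref{app:barrier} is a variant of the critical languages of~\cite{KM}. We prove every statement that we use.

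\section{Impossibility Results}

\subsection{Proof of Lemma~\ref{lem:stack}}\label{app:stack}

Let $U=\bbN$ and $S^k=\{a^{2^k}:a\in\bbN\}$ for $k\ge0$. Let $\calL$ consist of all sets $S^k\cup B$ with $B$ finite. Fix $D$, a generator, and $\delta$ with $0<\delta<\inf_K\inf_E\liminf_n\bbE\mu_n$.

Say that a finite sequence $\sigma$ from $L\in\calL$ \emph{locks} $L$ if $\bbE\mu_n(\calA(E),L,D)\ge\delta$ whenever $D(n)>|\sigma|$ and $E$ is an infinite sequence from $L$ extending $\sigma$. Here $E$ need not exhaust $L$.

Every finite sequence from $L$ extends to one that locks $L$. Suppose some $\sigma$ does not. The quantity $\bbE\mu_n$ depends only on the first $D(n)$ inputs. So every finite extension $\sigma'$ of $\sigma$ within $L$ has a further extension, of some length $D(n)>|\sigma'|$, that forces $\bbE\mu_n<\delta$. Alternate such extensions with appending the first string of $L$ not yet listed. The result is an enumeration of $L$ with $\bbE\mu_n<\delta$ for infinitely many $n$, contrary to the choice of $\delta$.

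Let $\sigma_0$ be empty. Given $\sigma_k$ with set of entries $B_k$, put $K^k=S^k\cup B_k$, and extend $\sigma_k$ to a sequence $\sigma_{k+1}$ that locks $K^k$. Then $K^0\supseteq K^1\supseteq\cdots$. Fix $r$, take the target $K^r$, and let $E$ be an enumeration of it extending $\sigma_r$.

Let $t$ be large and $n=N(t)$. For each $k<r$, the sequence $E$ lies in $K^k$ and extends $\sigma_{k+1}$. So at least $\delta n$ strings of $K^k_n$ are output by round $D(n)\le t$, in expectation. All strings of $K^k_n$ are at most $n^{2^k}$, so at most $\sqrt n$ of them belong to $S^{k+1}$. Thus all but $\sqrt n+|B_r|$ of them lie in $S^k\setminus(S^{k+1}\cup B_r)$. For $k<r$ these sets are disjoint from each other and from $K^r$. Consequently
\[
\bbE h(t)\ge r\,(\delta n-\sqrt n-|B_r|).
\]
Choosing $r>c/\delta$ proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:onset-lower}}\label{app:onset}

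We build the ordered universe in stages, as a disjoint union of sets $C,T^2,T^3,\ldots$. In stage $n$, append finitely many new strings so that each $T^i$ with $2\le i\le D(n+1)$ has at least $n$ strings. If $n$ is a perfect square, also append one string to $C$. All these sets end up infinite. Let $L^1=C$ and $L^i=C\cup T^i$ for $i\ge2$. If $2\le i\le D(n+1)$, then $L^i_n$ is created within the first $n$ stages, so
\begin{equation}\label{eq:core}
|L^i_n\cap C|\le\sqrt n .
\end{equation}

Fix a generator obeying $H$ and an enumeration $E^0$ of $C$. Put $x=\delta s/4$ and $j=\nu(x)-1$. The definition of $\nu$ at $t=D(j+1)$, together with $H\le1$, gives $D(j+1)\ge x(j+1)$. Hence $j\to\infty$ as $s\to\infty$, and $D(j+1)\ge s$ for large $s$. By the minimality of $\nu(x)$, some $t$ with $D(j)\le t<D(j+1)$ satisfies $tH(t)<xN(t)=xj$.

For large $s$, this $t$ is large enough that $\bbE h(t)\le tH(t)$ on the instance $(C,E^0)$. So for some $i\in\{2,\ldots,s\}$, the expected number of outputs in $T^i$ by round $t$ is less than $xj/(s-1)\le\delta j/2$. Extend the first $t$ entries of $E^0$ to an enumeration of $L^i$. On this instance, \eqref{eq:core} gives
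\[
j\,\bbE\mu_j\le\sqrt j+\delta j/2<\delta j
\]
for large $s$. Hence $n_\delta(s)\ge j+1=\nu(x)$.\qed

\subsection{Optimality of the Constants}\label{app:constants}

We recall why the upper bounds of~\cite{KW,CLSWZ} hold even with unrestricted hallucination. Cut $K$ into consecutive blocks whose sizes grow so fast that a block of size $b$ is preceded by $o(b)$ strings. Enumerate $K$ block by block without repetition. Only $o(b)$ strings of a block are output before its turn, and none after.

Against a deterministic generator, reveal an unused string of the current block whenever there is one. The generator then gains at most $b/2$ of the block's strings during its turn.

Against a randomized generator, order the block uniformly at random. The output in the block's $r$th round equals the string in position $p>r$ with probability at most $1/(b-r)$. The expected gain is therefore at most
\[
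\sum_{p=1}^b\min\Bigl\{1,\sum_{r<p}\frac1{b-r}\Bigr\}
=b\int_0^1\min\{1,-\ln(1-z)\}\,dz+o(b)=(1-1/e+o(1))\,b .
\]
For each block in succession, fix an order whose expected gain is at most this average. The resulting enumeration has $\liminf_n\bbE\mu_n\le1-1/e$.

\section{Analysis of the Proposer}\label{app:proposer}

Fix a sequence $E$ from $K=L^s$. We treat both proposers together, using only \eqref{eq:xi}.

\subsection{One Selection Pays for the Next Visit}

\begin{lemma}\label{lem:ranking}
Suppose round $t$ visits $Z$. Let $W$ and $y$ be as in line~\ref{line:select}, and let $M=\bbE[W(y)\xi_y]$. For every admissible $x\in Z$,
\[
W(x)\,\bbE\bigl[(1-\xi_x)\,\ind\{x\text{ was not proposed before round }t,\ y\ne x\}\bigr]\le M .
\]
\end{lemma}

\begin{proof}
We may assume $W(x)>0$. Condition on all perturbations except $\xi_x$. Consider the selections in $Z$ at its earlier non-free visits and in round $t$. Define a \emph{shadow run} that makes these selections with the same prices and admissible sets, but with $x$ deleted from $Z$. Let $b$ be the score $W(z)\xi_z$ of its selection $z$ in round $t$, or $0$ if it selects nothing. Prices, admissible sets and free rounds are not random, so $b$ does not depend on $\xi_x$.

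At every step, each string still unselected in the shadow run is also unselected in the true run. This follows by induction: if the true run selects a string that is still available to the shadow run, that string is also best in the shadow run's smaller set, and both select it. Hence $W(y)\xi_y\ge b$ for every value of $\xi_x$.

The two runs agree until the true run selects $x$. So if $W(x)\xi_x>b$, then $x$ was proposed earlier or $y=x$. The event in the statement therefore implies $\xi_x\le b/W(x)$. By \eqref{eq:xi}, the conditional value of the left side is at most $b$. Averaging gives the bound $\bbE b\le M$.
\end{proof}

\subsection{The Potential Stays Bounded}

\begin{lemma}\label{lem:potential}
At the end of every round $t$, we have $\sum_A\Phi_A+V_t\le5$.
\end{lemma}

\begin{proof}
For a zone $Z$, let $J_Z$ be the maximum of $W(x)d(x)$ over the strings $x\in Z$ that were admissible at its latest visit, evaluated at the end of that visit. Put $J_Z=0$ if there is no such visit or string. Every board lies in a single zone, so $W$ and $d$ do not change on $Z$ between visits. Let $\Psi_t=\sum_A\Phi_A+\sum_ZJ_Z$ at the end of round $t$. We claim that
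\begin{equation}\label{eq:drift}
\Psi_t-\Psi_{t-1}\le
\begin{cases}
R&\text{if round $t$ is free,}\\
-4\lambda_tR&\text{otherwise.}
\end{cases}
\end{equation}
If $e_t$ is a repeat, both sides are zero. Suppose the round visits $Z$. Line~\ref{line:up}, if executed, raises $\sum_A\Phi_A$ by $W(e_t)d(e_t)$, which is at most the old $J_Z$ because $e_t$ is covered. It remains to bound the new $J_Z$ plus the change caused by line~\ref{line:down}. From here on, $W$ and $M$ are as in \cref{lem:ranking}.

If the round is not free, line~\ref{line:down} lowers $\sum_A\Phi_A$ by
\[
\sum_A\eta_A\Phi_Ag_t(A)=\bbE[(\xi_y+4\lambda_t)W(y)]=M+4\lambda_tR .
\]
That line raises no price, so the new $J_Z$ is at most $M$ by \cref{lem:ranking}. If the round is free, the same lemma shows that every admissible $x\in Z$ satisfies
\[
W(x)d(x)\le M+W(x)\,\bbE[(1-\xi_x)\ind\{y=x\}]\le M+\bbE[W(y)(1-\xi_y)]=R .
\]
This proves \eqref{eq:drift}.

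Now let $\Delta_t$ be the change in $\Psi+V$ in round $t$. We use $2^{\lambda_t}\le1+\lambda_t$ and distinguish three cases.
\begin{itemize}
\item The round is free. Then $V_t\le\frac34V_{t-1}$ and $R\le V_{t-1}/4$, so $\Delta_t\le0$.
\item The round is not free and $R>V_{t-1}/4$. Then $\Delta_t\le\lambda_tV_{t-1}-4\lambda_tR\le0$.
\item The round is not free and $F(t-1)>2\Lambda(t)-1$. Then $V_{t-1}\le2^{1-\Lambda(t)}$, so $\Delta_t\le\lambda_t2^{1-\Lambda(t)}$.
\end{itemize}
Initially $\Psi_0+V_0=2$, and $\sum_t\lambda_t2^{1-\Lambda(t)}\le\int_0^\infty2^{1-u}\,du<3$. Since every $J_Z$ is nonnegative, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:proposer}}

\textbf{Parts (i) and (ii).}
We have already noted that the free rounds are not random. The algorithm enforces $F(t)\le2\Lambda(t)$, and $V_t\le5$ gives $F(t)\ge\Lambda(t)-3$. The target is always consistent, so every admissible string of level at least $s$ lies in $K$. The lower levels contain fewer than $2^s$ strings, and no string is proposed twice.

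\textbf{Part (iii).}
The bound is trivial if $n<4m^3$, so assume $n\ge4m^3$. By \eqref{eq:levels}, $K_n$ is partitioned by the boards $(Z,s,n)$ with $Z$ in the first $m$ levels. There are at most $m^2$ of them. Each has $\eta_A=\eta:=\sqrt{m^3/n}$. Each also has $1/w_A\le16^m$, since $\ell2^\ell\le4^m$ and $s(s+1)n(n+1)\le4^m$. Hence $\ln(5/w_A)\le5m$.

From now on $P(x)$ and $d(x)$ denote final values. Neither changes once $x$ is revealed, so line~\ref{line:up} uses the final value of $d(e_t)$. Put $g_t(A)=0$ in free rounds. Since $\xi+4\lambda_t\le1$ and no string is proposed twice, we have $g_t(A)\in[0,1]$ and $\sum_tg_t(A)\le|A|$. Also $d(x)\in[0,1]$. Apply $\ln(1+z)\ge z-z^2$, valid for $z\ge-1/2$, to every update of $\Phi_A$. Using \cref{lem:potential} and letting $t\to\infty$ gives
\begin{equation}\label{eq:board}
\sum_{x\in A\text{ covered}}d(x)-\sum_tg_t(A)\ \le\ \frac{5m}{\eta}+2\eta|A| .
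\end{equation}

A zone of level $\ell$ contains at most $\ell+1$ revealed strings that are not covered. One comes from the first visit. Any other such string $x$ is omitted by some $L^i$ with $i\le\ell$ that was consistent at the preceding visit. Revealing $x$ makes $L^i$ inconsistent, so each $i$ accounts for at most one such string in this zone. Thus $K_n$ contains at most $2m^3$ revealed strings that are not covered.

On every run, the strings of $K_n$ are proposed in at most $n$ distinct rounds. As $\lambda_t$ is nonincreasing, its sum over these rounds is at most $\Lambda(n)$. Summing over the boards that partition $K_n$, we get
\[
\sum_A\sum_tg_t(A)\le\sum_{x\in K_n}\bbE[\xi_xP(x)]+4\Lambda(n).
\]
Together with \eqref{eq:board}, this yields
\begin{equation}\label{eq:sum}
\sum_{x\in K_n\text{ revealed}}d(x)-\sum_{x\in K_n}\bbE[\xi_xP(x)]
\le4\Lambda(n)+\frac{5m^3}\eta+2\eta n+2m^3
\le4\Lambda(n)+8\sqrt{nm^3}.
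\end{equation}
By \eqref{eq:xi}, a revealed string contributes $\bbE P(x)=\rho+\bbE[\xi_xP(x)]-d(x)$ to $\bbE X_n$. A string that is never revealed contributes $1=\rho+\bbE\xi_x\ge\rho+\bbE[\xi_xP(x)]$. Summing over $K_n$ and applying \eqref{eq:sum} proves (iii).

\textbf{Part (iv).}
With $E$ fixed, the proposals in a zone depend only on the perturbations in that zone. Hence $X_n$ is a sum of independent contributions, where that of $Z$ lies in $[0,|Z\cap K_n|]$. Each zone meeting $K_n$ has size at most $2^m/m\le4s^2n/m$. So $\sum_Z|Z\cap K_n|^2\le4s^2n^2/m$. For $\gamma\in(0,\rho)$, Hoeffding's inequality gives
\[
\Pr[X_n\le\bbE X_n-\gamma n]\le\exp\bigl(-\gamma^2m/(2s^2)\bigr).
\]
Since $m\ge\log_2n$, these probabilities are summable along $n_k=\lceil(1+\gamma)^k\rceil$. By the Borel--Cantelli lemma, part (iii) and $\Lambda(n)=o(n)$, almost surely $\liminf_kX_{n_k}/n_k\ge\rho-\gamma$. As $X_n$ is nondecreasing in $n$, it follows that $\liminf_nX_n/n\ge(\rho-\gamma)/(1+\gamma)$. Let $\gamma\to0$ along a sequence.\qed

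\section{Generation at the Hallucination Barrier}\label{app:barrier}

\begin{proof}[Proof of \cref{thm:barrier}]
\textbf{The allowance.}
Let $\widehat N$ be the least concave function on $[0,\infty)$ that is at least $N$ on the integers. Since $N(0)=0$ and $N(t)=o(t)$, we have $\widehat N(0)=0$ and $\widehat N(t)=o(t)$. Also $\widehat N$ is nondecreasing and $\widehat N(1)>0$.

By convexity, $D$ is strictly increasing from some $j_1$ onward. Its piecewise linear interpolation on $[j_1,\infty)$ has a concave inverse $\psi$ with slopes at most $1$. For integers $t>D(j_1)$ we have $N(t)=\lfloor\psi(t)\rfloor$ and $D^{-1}(t)=\lceil\psi(t)\rceil$. The concave function $u\mapsto\psi(u+D(j_1))$ majorizes $N$, so
\begin{equation}\label{eq:hatN}
\widehat N(t)\le D^{-1}(t)+O(1).
\end{equation}
Set $\Lambda(t)=\frac1{16}\sqrt{t\widehat N(t)/\widehat N(1)}$. A geometric mean of nonnegative concave functions is concave, so $\Lambda$ is an allowance. Moreover $\widehat N(t)=o(\Lambda(t))$ and $\Lambda(t/9)\le\Lambda(t)/3$.

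\textbf{The request rule.}
For each $i$, choose $q(i)$ so that $f(s')\ge9i$ for all $s'>q(i)$. Call $L^i$ \emph{eligible} in a round if it is contained in every consistent language among $L^1,\ldots,L^{q(i)}$. Put $r(t)=\lfloor9\widehat N(t)\rfloor$. In a free round $t$, take the least $i$, if any, such that $L^i$ is eligible and $L^i_{r(t)}$ contains an unused string. Request the first such string. Apply \cref{lem:proposer,lem:reduction}.

\textbf{Hallucination.}
If $q(i)\ge s$, an eligible $L^i$ is contained in $K$. If $q(i)<s$, then $i\le f(s)/9$. So the requests outside $K$ up to round $t$ are distinct strings of $\bigcup_{i\le f(s)/9}L^i_{r(t)}$, and there are at most $f(s)\widehat N(t)$ of them. All other hallucinations are bounded in number. Now \eqref{eq:hatN} gives the stated bound on $h(t)$.

\textbf{Density.}
Since $E$ enumerates $K$, each of $L^1,\ldots,L^{q(s)}$ that does not contain $K$ eventually becomes inconsistent. So $K$ is eligible from some round onward. Let $t$ be large, and suppose $K_{N(t)}$ contains an unused string at the end of round $t$.

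For $u\in(t/9,t]$, concavity gives $9\widehat N(u)\ge\widehat N(t)\ge N(t)$, and hence $r(u)\ge N(t)$. Every free round in this interval therefore outputs a new string of $\bigcup_{i\le s}L^i_{r(t)}$, a set of size at most $9s\widehat N(t)$. But the interval contains at least
\[
\Lambda(t)-3-2\Lambda(t/9)\ \ge\ \Lambda(t)/3-3
\]
free rounds. This is a contradiction for all large $t$, with a threshold independent of the random choices. Taking $t=D(j)$ shows that $k_j$ is used by the end of round $D(j)$ for all large $j$. \Cref{lem:reduction}(b) and \cref{lem:proposer}(iv) complete the proof.
\end{proof}

\end{document}
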